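# SHARP COMPLEXITY EXPONENTS FOR THE GAUSS-NEWTON METHOD ON SMOOTH, UNIFORMLY K-REGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

Burke and Han showed that the predicted decrease $\Delta(x_k)$ in their Gauss-Newton method for $g(x)\leqslant_K 0$ tends to zero under uniform $K$-regularity, that is, when the search directions can be chosen bounded throughout the level set. Known analyses give $|\Delta(x_k)|\leqslant\epsilon$ within $O(\epsilon^{-2})$ iterations. We study the worst-case exponent when, in addition, $g'$ and $g''$ are bounded and $g''$ is Lipschitz. For systems of at least eight equations and inequalities in the $\ell_q$ norm, $1<q<\infty$, the exponent is

$$\max\{1+1/q,\ 3/2,\ 2-2/q\}$$

if at most one component is an inequality, and it is $2$ otherwise. For the second-order cone in a Euclidean space of dimension at least six it is $3/2$. The lower bounds come from $C^\infty$ examples in at most three variables. The bounds match up to constant factors, except that for $q\geqslant4$ and at most one inequality the upper bound has an arbitrarily small loss in the exponent.

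**1. Introduction.** Let $g$ map a real normed space $X$ into a real normed space $Y$, and let $K\subset Y$ be a closed convex cone. Burke and Han [4] treat the generalized inequality

$$g(x)\leqslant_K0 \tag{1}$$

by minimizing $\rho(x):=\operatorname{dist}(g(x),-K)$. Their search directions solve the subproblem

$$\rho^*(x):=\inf\{\operatorname{dist}(g(x)+g'(x)d,-K):d\in X\}, \tag{2}$$

which has neither a trust region nor a regularizing term. Their stepsize rule and stopping test use $\Delta(x):=\rho^*(x)-\rho(x)$. In place of a rank condition they assume *uniform $K$-regularity*: at all points of the level set, (2) has solutions of uniformly bounded norm. Their main theorem [4, Theorem (6.1)] concludes that $\Delta(x_k)\to0$. We ask how far this conclusion can be improved.

The best estimates that we know for such methods have exponent $2$. For Lipschitz $g'$ and bounded directions, Burke and Engle [2, Theorem 4.1] prove that the predicted decreases are square summable. Vladarean, Doikov, Jaggi and Flammarion [11, Theorem 3.2] obtain the corresponding rate, up to a logarithm, when the subproblem is restricted to a compact set. Cartis, Gould and Toint [6] prove $O(\epsilon^{-2})$ bounds for trust region and regularization methods. Their measure is the best linearized decrease over the unit ball, which is equivalent to $|\Delta|$ under uniform $K$-regularity. Faster rates are known under hypotheses that make the linearized system solvable [3, 12]. Yudin and Gasnikov [12] also give lower bounds for a class of Gauss-Newton type methods, assuming a Lipschitz Jacobian and using other measures of accuracy.

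The existing analyses use the bound on the directions only at the iterates. We show that a bound at the *neighboring* points restricts the second derivative of $g$. A simple instance is the Euclidean system of equations $g(w)=(\mu w,1+w^2)$. Its direction at $w=0$ is zero, but its direction at $w=\mu/2$ has length about $1/(2\mu)$ for small $\mu$. Thus $K$-regularity prevents the curvature from being large where the Jacobian is small. Lemma (4.1) makes this quantitative in any dimension. It is similar in spirit to Glaeser's inequality [8], in which nonnegativity on a neighborhood bounds a derivative at a point.

As a result the unmodified algorithm, which never evaluates $g''$, can be faster than these estimates suggest. Suppose that $g'$ and $g''$ are bounded, $g''$ is Lipschitz, and $g$ is uniformly $K$-regular near the level set. If $Y$ has finite dimension at least eight, the worst-case exponents are as follows.

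| Cone | Norm | Exponent |
|---|---|---|
| equations and at most one inequality | $\ell_q$, $1<q\leqslant2$ | $1+1/q$ |
| equations and at most one inequality | $\ell_q$, $2\leqslant q\leqslant4$ | $3/2$ |
| equations and at most one inequality | $\ell_q$, $4\leqslant q<\infty$ | $2-2/q$ |
| two or more inequalities | $\ell_q$, $1<q<\infty$ | $2$ |
| second-order cone | Euclidean | $3/2$ |

Bounds on further derivatives do not lower these exponents. So polyhedrality, which plays no part in the convergence theorem of [4], does affect the rate: the curved cone is faster than the orthant.

The lower bounds concern this algorithm and the measure $\Delta$; they are not oracle bounds. In particular, our exponent $3/2$ is distinct from that of cubic regularization [10], which uses second derivatives and measures the gradient.

In §2 we recall the algorithm and define the exponent. The required properties of the norm and cone are isolated in §3, and §4 derives the curvature estimate and the upper bounds. The examples are constructed in §5, and §6 combines the results.

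We use the following notation.

— $\phi(y):=\operatorname{dist}(y,-K)$. This functional is sublinear and $1$-Lipschitz.

— $D(x)$ is the solution set of (2).

— $\ell_q^m$ is $\mathbf R^m$ with the $q$-norm, and $s_+:=\max\{s,0\}$.

— $A\lesssim A'$ means $A\leqslant CA'$, and $A\asymp A'$ means that this holds in both directions. The constant $C$ may depend on the parameters of the algorithm and of the problem class. It does not depend on the particular problem, the point, or $\epsilon$.

**2. The algorithm.** Fix $c,\gamma\in(0,1)$ and $M\geqslant0$. All of our results hold for every such choice. Given $x_k$, the method of [4] proceeds as follows.

*Step* (1). Stop if $\Delta(x_k)=0$.

*Step* (2). Take $d_k\in D(x_k)$ with $\|d_k\|\leqslant\operatorname{dist}(0,D(x_k))+M$.

*Step* (3). Put $x_{k+1}:=x_k+\lambda_kd_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ satisfying

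$$\rho(x_k+\lambda d_k)\leqslant\rho(x_k)+c\lambda\Delta(x_k). \tag{3}$$

Let $N(\epsilon)$ be the least $k$ with $|\Delta(x_k)|\leqslant\epsilon$.

(2.1) DEFINITION. Let $B\geqslant1$, $S:=\{x:\rho(x)\leqslant\rho(x_0)\}$ and $U:=\{x:\operatorname{dist}(x,S)<1/B\}$. The problem $(g,x_0)$ is *$B$-admissible* if $\rho(x_0)\leqslant B$ and

(a) $g$ is twice continuously Fréchet differentiable on $U$, with $\|g'\|\leqslant B$ and $\|g''\|\leqslant B$ there, and $g''$ is $B$-Lipschitz on every segment in $U$;

(b) for each $x\in U$, the set $D(x)$ has an element of norm at most $B$.

A $B$-admissible problem is $B'$-admissible for all $B'\geqslant B$. The enlargement of $S$ to $U$ serves only to make constants uniform. Indeed, suppose that $g$ is $C^2$ and the bounds in (a) and (b) hold merely on $S$. Every point at distance less than $(\rho(x_0)-\rho(x_1))/B$ from the level set of $x_1$ then lies in $S$. Hence $(g,x_1)$ is $B'$-admissible for some $B'$.

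(2.2) DEFINITION. The *exponent* $p(Y,K)$ is the infimum of the numbers $p$ with the following property. For each $B$ there is a $C$ such that $N(\epsilon)\leqslant C\epsilon^{-p}$ for every $X$, every $B$-admissible problem, every run of the algorithm, and every $\epsilon\in(0,1)$.

**3. The geometry.** We need two estimates for the error in linearizing a power of $\phi$. The second is required in only one of two opposite directions, which is what admits cones other than subspaces.

(3.1) DEFINITION. Let $1<P\leqslant2\leqslant Q<\infty$. The pair $(Y,K)$ has *growth $(P,Q)$* if there are $q>1$ and $C_0$ with the following property. At each $b$ with $\phi(b)=1$, the function $F:=\phi^q/q$ is differentiable, and

$$R(\delta):=F(b+\delta)-F(b)-F'(b)\delta$$

satisfies

(G1) $R(\delta)\leqslant C_0\|\delta\|^P$ whenever $\|\delta\|\leqslant1$;

(G2) $\min\{R(\beta\delta),R(-\beta\delta)\}\leqslant C_0\beta^QR(\delta)$ whenever $\beta\geqslant1$ and $\beta^QR(\delta)\leqslant1$.

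The function $R$ is convex and nonnegative, $R(0)=0$, and $\|F'(b)\|\leqslant1$. Since $R(\delta)\leqslant(1+\|\delta\|)^q/q+\|\delta\|$, (G1) extends to any fixed ball with a larger constant.

(3.2) THEOREM. *Let $1<q<\infty$, $P:=\min\{q,2\}$ and $Q:=\max\{q,2\}$. Suppose that either $Y=L_q$ and $K=\{0\}$, or $Y=\mathbf R\oplus_qL_q$ and $K=\mathbf R_+\times\{0\}$. Then $(Y,K)$ has growth $(P,Q)$, with $C_0$ depending only on $q$.*

PROOF. Let $r(s,t)$ be the error at $s+t$ of the linearization of $|\cdot|^q/q$ at $s$. We use the equivalence

$$r(s,t)\asymp(|s|+|t|)^{q-2}t^2, \tag{4}$$

familiar from work on the $p$-Laplacian (see e.g. [1]). It is clear for $s=0$, and otherwise homogeneity and symmetry reduce it to $s=1$. There the ratio of the two sides is continuous and positive for $t\neq0$, with finite positive limits at $0$ and $\pm\infty$.

When $K=\{0\}$ we have $R(\delta)=\int r(b,\delta)$. By (4), $r(s,\pm\beta t)\lesssim\beta^Qr(s,t)$ for $\beta\geqslant1$, so the bound in (G2) holds for both signs. For $q\leqslant2$, (4) gives $r(s,t)\lesssim|t|^q$. For $q>2$, Hölder's inequality gives $R(\delta)\lesssim(\|b\|+\|\delta\|)^{q-2}\|\delta\|^2$. This proves (G1).

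In the second case $R$ has one more term $r_+(s,t)$, the linearization error of $(\cdot)_+^q/q$, where $s\leqslant1$. The derivative of this function is Hölder continuous of order $P-1$ on $(-\infty,2]$, so (G1) persists. Because the $L_q$ part allows either sign, (G2) will follow from

$$r_+(s,-\beta|t|)\lesssim\beta^2r_+(s,t).$$

For $s\leqslant0$ the left side is zero. For $s>0$ we may take $s=1$. The same comparison of limits then gives $r_+(1,-|t|)\asymp\min\{t^2,|t|\}$ and $r_+(1,|t|)\gtrsim\min\{t^2,|t|\}$, and the inequality follows. ∎

(3.3) THEOREM. *Let $Z$ be a Hilbert space, give $Y=\mathbf R\times Z\times\mathbf R$ the Hilbert norm, and let $K$ be the second-order cone*

$$K=\{(s,v,t):2st\geqslant\|v\|^2,\ s\geqslant0,\ t\geqslant0\}.$$

*Then $(Y,K)$ has growth $(2,2)$, with $q=2$ and $C_0=5$.*

PROOF. The cone is self-dual, so Moreau's decomposition [9] gives $b=y-n$ with $y,n\in K$ and $\langle y,n\rangle=0$. Here $y=F'(b)$ and $\|y\|=1$. Expanding $F(b+\delta)=\min_{n'\in K}\frac12\|b+\delta+n'\|^2$, we find

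$$R(\delta)=\min_{n'\in K}\left\{\tfrac12\|\delta+n'-n\|^2+\langle y,n'\rangle\right\}. \tag{5}$$

The choice $n'=n$ proves (G1). Now let $n'$ attain the minimum, and put $\xi:=\delta+n'-n$. If $n=0$, using $\beta n'$ in (5) gives $R(\beta\delta)\leqslant\beta^2R(\delta)$.

If $n\neq0$, then $y$ and $n$ lie on opposite boundary rays of $K$. After an orthogonal map that preserves $K$, we have $y=(0,0,1)$ and $n=(s_0,0,0)$. Write $n'=(s,v,t)$, so that $R(\delta)=\frac12\|\xi\|^2+t$. Choose $\iota=\pm1$ with $\iota(s-s_0)\geqslant0$, and set

$$n'':=(s_0+\beta|s-s_0|,\ \iota\beta v,\ \beta^2t).$$

Its first coordinate is at least $s$, so $n''\in K$. Moreover,

$$\iota\beta\delta+n''-n=\iota\beta\xi+(0,0,(\beta^2-\iota\beta)t).$$

If $\beta^2R(\delta)\leqslant1$, then $\beta^2t\leqslant1$, and (5) yields

$$R(\iota\beta\delta)\leqslant\beta^2\|\xi\|^2+4\beta^4t^2+\beta^2t\leqslant5\beta^2R(\delta).\qquad∎$$

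**4. Regularity.** Let $(g,x_0)$ be $B$-admissible, let $(Y,K)$ have growth $(P,Q)$, and fix $\theta$ with

$$1/P\leqslant\theta<1,\qquad\theta>1-2/Q. \tag{6}$$

Constants in this section may depend on $\theta$. Consider a point $x\in S$ with $\Delta(x)<0$ and $r:=\rho^*(x)\geqslant\rho(x)/2$, and a direction $d\in D(x)$ with $\|d\|\leqslant B$. Thus $0<r\leqslant B$. Put

$$\sigma:=\frac{|\Delta(x)|}{r}\in(0,1],\qquad b:=\frac{g(x)+g'(x)d}{r},\qquad J:=\frac{g'(x)}r.$$

Then $\phi(b)=1$. Let $y:=F'(b)$, and let $R$ be the remainder at $b$. Since $v=0$ minimizes $F(b+Jv)$, we have $y\circ J=0$. Therefore

$$R(-Jd)=F(g(x)/r)-F(b)=\frac{(1+\sigma)^q-1}q\lesssim\sigma. \tag{7}$$

Define

$$H(u,v):=\langle y,g''(x)(u,v)\rangle,\qquad\omega(u):=\sigma+\min\{R(Ju),R(-Ju)\}.$$

The form $H$ is symmetric and has norm at most $B$. It is the curvature that subproblem (2) omits, while $\omega$ measures the cost of a direction within that subproblem.

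(4.1) LEMMA. *With $\alpha:=(1-\theta)/2$, one has*

$$|H(u,v)|\lesssim\omega(u)^\alpha\omega(v)^\alpha\qquad\text{whenever }\|u\|,\|v\|\leqslant1.$$

*In particular, $|H(d,d)|\lesssim\sigma^{1-\theta}$.*

PROOF. By (6), $\alpha\leqslant1/4$ and $\alpha Q<1$. Let $A$ be the least constant for which the first inequality holds at this $x$. It is finite because $\omega\geqslant\sigma$, and we may suppose it positive. Choose $u,e$ in the unit ball with

$$|H(e,u)|\geqslant\tfrac12A\,\omega(u)^\alpha\omega(e)^\alpha,\qquad\omega_0:=\omega(u)\leqslant\omega(e). \tag{8}$$

Then $a:=|H(e,u)|\,\omega_0^{-2\alpha}\geqslant A/2$, so it suffices to bound $a$. We will show that a large $a$ makes a large linearized decrease available at a nearby point. The bounded direction supplied there by $K$-regularity will then contradict the choice of $A$.

Set

$$\tau:=\omega_0^\theta,\qquad\beta:=\kappa a^{1/(Q-1)},$$

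where $\kappa\in(0,1/(2B)]$ is a constant to be chosen. We may assume $a\geqslant a_0$, where the constant $a_0>B^3$ is chosen after $\kappa$ and is large enough that $\beta\geqslant1$. Until the last step, implied constants do not depend on $\kappa$ or $a_0$.

Since $\omega_0^{2\alpha}\leqslant B/a<1$ and $\theta\geqslant1/2\geqslant2\alpha$, we have

$$\tau\leqslant B/a,\qquad\tau^2\leqslant\tau^P\leqslant\omega_0,\qquad(2\beta)^Q\omega_0\leqslant(2\kappa)^2a^2\omega_0^{4\alpha}\leqslant1. \tag{9}$$

By (G2), after replacing $u$ with $-u$ if necessary, $R(2\beta Ju)\lesssim\beta^Q\omega_0$. After replacing $e$ with $-e$ if necessary, $\tau H(e,u)=-a\omega_0$. Neither change affects (8).

Put $z:=x+r\tau e$. As $r\tau\leqslant B^2/a<1/B$, the segment $[x,z]$ lies in $U$. For every $v\in X$,

$$\frac{g(z)+g'(z)(d+v)}r=b+Jv+\xi+Ev,$$

where $E:=(g'(z)-g'(x))/r$ and $\xi:=(g(z)-g(x))/r+Ed$. Definition (2.1)(a) and (9) give

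$$\|\xi\|+\|E\|\lesssim\tau,\qquad|\langle y,Ev\rangle-\tau H(e,v)|\lesssim\omega_0\|v\|. \tag{10}$$

Because $y\circ J=0$, we have $d+v\in D(z)$ exactly when $v$ minimizes

$$\psi(v):=\langle y,Ev\rangle+R(Jv+\xi+Ev).$$

We first test the vector $\beta u$. By (9), $(\beta\tau)^P\leqslant\beta^Q\omega_0\leqslant1$. Hence convexity and (G1) give

$$R(\beta Ju+\xi+\beta Eu)\leqslant\tfrac12R(2\beta Ju)+\tfrac12R(2\xi+2\beta Eu)\lesssim\beta^Q\omega_0.$$

With (10), this yields a constant $C_1$ such that

$$\psi(\beta u)\leqslant-\beta a\omega_0+C_1\beta^Q\omega_0=-\beta a\omega_0(1-C_1\kappa^{Q-1}).$$

Fix $\kappa$ so that $C_1\kappa^{Q-1}\leqslant1/2$.

By Definition (2.1)(b) at $z$, the function $\psi$ has a minimizer $v$ with $\|v\|\leqslant2B$. From $\psi(v)\leqslant\psi(\beta u)$ and (10),

$$R(Jv+\xi+Ev)+\tfrac12\beta a\omega_0\lesssim\tau|H(e,v)|+\omega_0.$$

The vector $\hat v:=v/(2B)$ lies in the unit ball, and

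$$R(J\hat v)\leqslant R(Jv/2)\leqslant\tfrac12R(Jv+\xi+Ev)+\tfrac12R(-\xi-Ev).$$

The last term is $\lesssim\tau^P\leqslant\omega_0$, and $\sigma\leqslant\omega_0$. Consequently

$$W:=\omega(\hat v)+\beta a\omega_0\lesssim\tau|H(e,\hat v)|+\omega_0.$$

Since $W\geqslant a_0\omega_0$, the final $\omega_0$ can be absorbed into the left side when $a_0$ is large. The definition of $A$, followed by (8), now gives

$$W\lesssim\tau A\,\omega(e)^\alpha W^\alpha\leqslant2a\,\omega_0^{1-\alpha}W^\alpha.$$

As $W\geqslant\beta a\omega_0$, it follows that $(\beta a)^{1-\alpha}\lesssim a$. Equivalently,

$$\kappa^{1-\alpha}a^{(1-\alpha Q)/(Q-1)}\lesssim1.$$

The exponent of $a$ is positive, so $a$ is bounded. The last assertion of the lemma follows because $\omega(d/B)\lesssim\sigma$ by (7). ∎

(4.2) THEOREM. *Suppose either that $(Y,K)$ is arbitrary and $\theta=1$, or that $(Y,K)$ has growth $(P,Q)$ and $\theta$ satisfies* (6). *Then every run on a $B$-admissible problem satisfies*

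$$\lambda_k\gtrsim\rho(x_k)^{1-\theta}|\Delta(x_k)|^\theta,\qquad\sum_k|\Delta(x_k)|^{1+\theta}\lesssim1,\qquad N(\epsilon)\lesssim\epsilon^{-(1+\theta)}.$$

The case $\theta=1$ is the known estimate, as in [2]. It is included because the proof of the other case uses it.

PROOF. Replace $B$ with $B+M$, so that $\|d_k\|\leqslant B$. Omit the index $k$, and let

$$0<\lambda\leqslant\kappa\rho(x)^{1-\theta}|\Delta(x)|^\theta,$$

where $\kappa<1/(2B^3)$ is a new small constant. Then $\lambda<1$ and $[x,x+\lambda d]\subset U$. Write

$$g(x+\lambda d)=(1-\lambda)g(x)+\lambda\big(g(x)+g'(x)d+\chi\big).$$

Taylor's theorem gives $\|\chi\|\lesssim\lambda$ and $\|\chi-\frac\lambda2g''(x)(d,d)\|\lesssim\lambda^2$. By convexity of $\phi$, inequality (3) holds provided that

$$\phi(g(x)+g'(x)d+\chi)-\rho^*(x)\leqslant(1-c)|\Delta(x)|. \tag{11}$$

The left side is at most $\|\chi\|$. If $\theta=1$ or $\rho^*(x)<\rho(x)/2$, then $\lambda\leqslant2\kappa|\Delta(x)|$, and (11) holds for small $\kappa$.

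Otherwise Lemma (4.1) applies. Put $\tau:=\lambda/r$, so that $\tau\leqslant2\kappa\sigma^\theta\leqslant1$. Using $s-1\leqslant(s^q-1)/q$ for $s\geqslant0$, and then $\theta P\geqslant1$, we bound the left side of (11) by

$$r\big(\langle y,\chi/r\rangle+R(\chi/r)\big)\lesssim r\big(\tau\sigma^{1-\theta}+\tau^2+\tau^P\big)\lesssim\kappa r\sigma=\kappa|\Delta(x)|.$$

Again (11) holds for small $\kappa$.

Backtracking therefore returns $\lambda_k\geqslant\gamma\kappa\rho(x_k)^{1-\theta}|\Delta(x_k)|^\theta$. By (3),

$$\sum_k|\Delta(x_k)|^{1+\theta}\lesssim\sum_k\rho(x_k)^{\theta-1}\big(\rho(x_k)-\rho(x_{k+1})\big)\leqslant\int_0^{\rho(x_0)}s^{\theta-1}\,ds\lesssim1.$$

Each $k<N(\epsilon)$ contributes more than $\epsilon^{1+\theta}$ to the first sum. ∎

**5. Slow convergence.** In this section $Y=\ell_q^m$ with $1<q<\infty$, and $F=\phi^q/q$. As in the examples of [5], the objective falls very slowly along a long path, here parametrized by $t$. A second variable $w$ will keep the steps short. We must also keep the directions bounded on the whole level set, and the next lemma does this for $t$.

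A *profile* is a smooth even function $\eta:\mathbf R\to(0,\bar\eta]$ that is nonincreasing on $[0,\infty)$, has $\int\eta\leqslant1$, and satisfies $|\eta^{(j)}|\leqslant C_j\eta$ for all $j$. Here $\bar\eta$ is a small constant depending only on $q$. We use two kinds:

(P1) $\eta(t)=\delta\eta_1(\delta t)$ with $\delta$ small. The fixed function $\eta_1$ is smooth, positive, even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-\frac14,\frac14]$, is a multiple of $e^{-|t|}$ for large $|t|$, and has integral at most $1$.

(P2) $\eta(t)=\delta_0/(\langle t\rangle\log^2\langle t\rangle)$, where $\langle t\rangle:=(9+t^2)^{1/2}$ and $\delta_0$ is small and fixed.

No constant below depends on $\delta$. Put $f(t):=1+\int_t^\infty\eta$, so that $1<f<2$ and $f(0)\leqslant3/2$.

(5.1) LEMMA. *For each profile there is a smooth curve $g_1:\mathbf R\to\mathbf R^3$, whose derivatives are bounded in terms of $q$ and the $C_j$, such that $\|g_1(t)\|_q^q/q=f(t)$. The function*

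$$s\mapsto\|g_1(t)+sg_1'(t)\|_q^q/q$$

*has a unique minimizer $s(t)$, with minimum value $f(t)-\pi_1(t)$, where*

$$s(t)=\tfrac12+O(\sqrt{\eta(t)})\in[\tfrac14,\tfrac34],\qquad\pi_1(t)=\eta(t)\big(\tfrac14+O(\sqrt{\eta(t)})\big)\asymp\eta(t).$$

*The same holds if any of the three components are treated as inequalities.*

PROOF. Take a smooth regular closed curve on the part of the unit sphere of $\ell_q^3$ where all coordinates are positive. Parametrize it by a periodic map $\Phi$ with

$$(q-1)\sum_j\Phi_j^{q-2}(\Phi_j')^2=1.$$

Put $\nu:=\eta/(qf)$, $\vartheta(t):=\int_0^t\sqrt{2\nu}$ and $g_1:=(qf)^{1/q}\Phi(\vartheta)$. The derivative bounds follow from $|\eta^{(j)}|\leqslant C_j\eta$. We have

$$g_1+sg_1'=(qf)^{1/q}\big(\Phi+s(\sqrt{2\nu}\,\Phi'-\nu\Phi)\big).$$

For $|s|\leqslant1$ and $\bar\eta$ small, these coordinates are positive and bounded away from zero. On this interval it is therefore immaterial whether they are equations or inequalities. The convex function being minimized has derivative $f'=-\eta$ at $s=0$. Its second derivative for $|s|\leqslant1$ is

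$$qf\cdot2\nu\,(1+O(\sqrt\nu))=2\eta\,(1+O(\sqrt\eta)).$$

The assertions follow. ∎

Each example has the form $g=(g_1(t),g_2(w))$, where $(t,w)$ are global coordinates on a Euclidean space $X$. The starting point has $t_0=0$ and $|w_0|\leqslant1$. Then

$$F(g)=f(t)+V(w),$$

with $V$ coercive. Thus $w$ is bounded within distance $1$ of $S$, and $\rho\asymp1$ on $S$.

Subproblem (2) separates in the components $d_t$ and $d_w:=w'(x)d$, and $d_t=s(t)$. If $\pi_2(w)$ denotes the decrease predicted for $V$, then on $S$

$$|\Delta|\asymp\frac{\rho^q-(\rho^*)^q}q=\pi_1(t)+\pi_2(w). \tag{12}$$

In particular there is a constant $C_2$ with $|\Delta|\geqslant\eta(t)/C_2$. Write $h_k:=t_{k+1}-t_k$, so that $0<h_k\leqslant\lambda_k\leqslant1$. Summing (3) gives

$$\sum_k\lambda_k|\Delta(x_k)|\lesssim1. \tag{13}$$

(5.2) LEMMA. *Let $0<\theta\leqslant1$, and suppose that*

$$\sum_k\eta(t_k)^{1-\theta}h_k^2\lesssim1. \tag{14}$$

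*Then, for small $\epsilon$, profile* (P1) *with $\delta=2C_2\epsilon$ gives $N(\epsilon)\gtrsim\epsilon^{-1-\theta}$, and profile* (P2) *gives $N(\epsilon)\gtrsim\epsilon^{-1-\theta}/\log^4(1/\epsilon)$.*

PROOF. Choose $T>0$ with $\eta(T)=2C_2\epsilon$. For (P1) take $T=1/(4\delta)$; for (P2) one has $T\asymp1/(\epsilon\log^2(1/\epsilon))$. As long as $t_k\leqslant T$, we have $|\Delta(x_k)|>\epsilon$. If $t_k$ never exceeds $T$ there is nothing to prove. Otherwise let $n$ be the first index with $t_n>T$. Then $N(\epsilon)\geqslant n$, and

$$T^2\leqslant n\sum_{k<n}h_k^2\lesssim n\,\eta(T)^{\theta-1}.\qquad∎$$

The first example is a helical valley, a shape that goes back to Fletcher and Powell [7]. It gives a lower bound for all steplengths satisfying (3), however they are found.

(5.3) EXAMPLE. *Equations with exponent $1+1/P$, where $P=\min\{q,2\}$.* Let $X=\mathbf R\times\mathbf C\cong\mathbf R^3$ with points $(t,z)$. Put $w:=z-e^{it}$, $w_0=0$, $K=\{0\}$, and

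$$g_2(w):=\begin{cases}(\operatorname{Re}w,\ \operatorname{Im}w),&q\leqslant2,\\(1+\operatorname{Re}w,\ 1-\operatorname{Re}w,\ 1+\operatorname{Im}w,\ 1-\operatorname{Im}w),&q>2.\end{cases}$$

The map $g_2$ is affine and $V$ has its unique minimum at $0$. Hence $d_w=-w$, and $\pi_2(w)=V(w)-V(0)\asymp|w|^P$ on $S$. The direction $(s(t),-w+ie^{it}s(t))$ is bounded near $S$. The problem is therefore $B$-admissible, with $B$ independent of $\delta$.

Let $\lambda_k\in(0,1]$ be any steplengths satisfying (3). Then

$$w_{k+1}=(1-\lambda_k)w_k+e^{it_k}(1+ih_k-e^{ih_k}).$$

In terms of $\zeta_k:=w_ke^{-it_k}$, this reads

$$\zeta_{k+1}=e^{-ih_k}(1-\lambda_k)\zeta_k+(1+ih_k)e^{-ih_k}-1.$$

For $0\leqslant h\leqslant1$, the real part of $(1+ih)e^{-ih}-1$ is $\int_0^hs\cos s\,ds\geqslant h^2/4$. Also $|e^{-ih_k}(1-\lambda_k)-1|\leqslant2\lambda_k$. Therefore

$$\tfrac14h_k^2\leqslant\operatorname{Re}\zeta_{k+1}-\operatorname{Re}\zeta_k+2\lambda_k|w_k|.$$

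Put $\theta:=1/P$, multiply by $\eta(t_k)^{1-\theta}$, and sum. These weights are nonincreasing and $\zeta_k$ is bounded, so summation by parts bounds the contribution of the differences. For the last term, Young's inequality and (12) give

$$\eta(t_k)^{1-\theta}|w_k|\leqslant\eta(t_k)+|w_k|^P\lesssim|\Delta(x_k)|.$$

Its contribution is thus bounded by (13). Hence (14) holds, and Lemma (5.2) applies with $\theta=1/P$.

In the next example two inequalities hold strictly throughout the level set. Their linearizations bound the direction from both sides, and so provide $K$-regularity without restricting the curvature.

(5.4) EXAMPLE. *Two inequalities with exponent $2$.* Let $X=\mathbf R^2$ with points $(t,z)$. Put $w:=z-t$, $w_0=0$, and

$$g_2(w):=(w-1,\ -w-1,\ 1+w^2).$$

The first two components of $g_2$ are inequalities. Each of the other four components of $g$ may be an equation or an inequality. Then

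$$V(w)=\big((|w|-1)_+^q+(1+w^2)^q\big)/q,$$

and on $S$ we have $w^2\leqslant V(w)-V(0)\leqslant1/2$. The subproblem in $d_w$ is coercive, and its solutions satisfy $(|w+d_w|-1)_+^q\leqslant qV(w)$. So the problem is $B$-admissible, with $B$ independent of $\delta$.

Use the directions of least norm, as Step (2) permits for every $M$. We claim that on $S$

$$|d_w|\geqslant\tfrac14,\qquad\pi_2(w)\gtrsim|w|.$$

Let $0<w<1$. For $d_w\in[-1,0]$ the objective of the subproblem is $(1+w^2+2wd_w)^q/q$, which is strictly increasing. By convexity every minimizer is at most $-1$, and

$$\pi_2(w)\geqslant\big(1-(1-w)^{2q}\big)/q\geqslant w/q.$$

The case $w<0$ is symmetric. At $w=0$ the minimizers form the interval $[-1,1]$. The direction of least norm then has $d_z=0$, so $d_w=-s(t)$. This proves the claim.

Let $\lambda_k\in(0,1]$ be any steplengths satisfying (3). The second derivative of $(1+w^2)^q/q$ is at least $2$, so

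$$0\geqslant F(g(x_{k+1}))-F(g(x_k))\geqslant-\lambda_k\eta(t_k)-C\lambda_k|w_k|+\lambda_k^2/16.$$

By (12), $\lambda_k\lesssim|\Delta(x_k)|$. Then (13) gives $\sum h_k^2\leqslant\sum\lambda_k^2\lesssim1$, and Lemma (5.2) applies with $\theta=1$.

The last example depends on the backtracking rule itself. For $\mu=1$ its second block is the map of the second example in [4, §5], now read as a pair of equations.

(5.5) EXAMPLE. *Equations with exponent $2-2/q$.* Let $X=\mathbf R^2$ with points $(t,w)$. Take $K=\{0\}$, profile (P1), a small $w_0>0$, and

$$g_2(w):=(\mu w,\ 1+w^2).$$

We treat two variants together:

(A) $q>2$ and $\mu=1$;

(B) $q>1$ and $\mu^q=2w_0$.

The function $V(w)=(\mu^q|w|^q+(1+w^2)^q)/q$ is even and convex. For $w>0$ the optimality condition for the subproblem gives

$$d_w=-\frac{w+\beta(1+w^2)}{1+2w\beta},\qquad\beta:=(2w/\mu^q)^{1/(q-1)},$$

and $d_w$ is odd in $w$. In variant (A) this is bounded on bounded sets, so the problem is $B$-admissible with $B$ independent of $w_0$ and $\delta$.

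From now on evaluate $\beta$ and $d_w$ at $w_0$, and let $o(1)$ refer to $w_0\to0$. Put $\Lambda:=2w_0\beta=\mu^q\beta^q$. In both variants $\beta\leqslant1$, $w_0/\beta\to0$ and $\mu^qw_0^q=o(w_0^2)$. Substitution gives

$$d_w=-\beta(1+o(1)),\qquad\pi_2(w_0)=\Lambda(1-1/q+o(1)).$$

The steplength $\bar\lambda:=2w_0/|d_w|$ sends $w_0$ to $-w_0$. It depends continuously on $w_0$ and is comparable to a positive power of $w_0$. For each large integer $j$ we can therefore choose a small $w_0$ with $\bar\lambda=\gamma^j$.

By convexity, $\Theta(\lambda):=(V(w_0+\lambda d_w)-V(w_0))/\lambda$ is nondecreasing. Since $V(w)=1/q+w^2+o(w_0^2)$ for $|w|\lesssim w_0$, we have

$$\Theta(\bar\lambda)=0,\qquad\Theta(\bar\lambda/\gamma)=\Lambda(\gamma^{-1}-1+o(1)). \tag{15}$$

Define $\delta\asymp\Lambda$ by

$$\big(\tfrac12-\tfrac c4\big)\delta=\Lambda\Big[c\big(1-\tfrac1q\big)+\tfrac12(\gamma^{-1}-1)\Big].$$

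Consider a point $(t,\pm w_0)$ with $0\leqslant t\leqslant1/(4\delta)-1$. A step of length $\lambda\in(0,1]$ changes $F(g)$ by $\lambda(\Theta(\lambda)-\delta s(t))$. Inequality (3) says that this change is at most

$$\frac{(\rho+c\lambda\Delta)^q-\rho^q}q=-c\lambda(\pi_1+\pi_2)(1+o(1)),$$

where the error is uniform in $\lambda$ and $t$. By Lemma (5.1) and the choice of $\delta$, the test is

$$\Theta(\lambda)\leqslant\Lambda\big(\tfrac12(\gamma^{-1}-1)+o(1)\big).$$

For large $j$, (15) shows that $\bar\lambda$ passes and that every longer trial step fails.

Thus $w_k=(-1)^kw_0$, $h_k\leqslant\bar\lambda$ and $|\Delta(x_k)|\geqslant\delta/C_2$ for $\gtrsim1/(\delta\bar\lambda)$ iterations. In variant (A), $\bar\lambda\asymp\beta^{q-2}\asymp\delta^{1-2/q}$. In variant (B), $\bar\lambda\asymp\delta$. Values of $\delta$ for consecutive $j$ have bounded ratios, so each small $\epsilon$ admits a $j$ with $2C_2\epsilon\leqslant\delta\lesssim\epsilon$. We conclude that

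$$N(\epsilon)\gtrsim\epsilon^{-(2-2/q)}\ \text{ in (A)},\qquad N(\epsilon)\gtrsim\epsilon^{-2}\ \text{ in (B)}.$$

Variant (B) satisfies Definition (2.1)(a) uniformly, and its directions at all the iterates just counted are uniformly bounded. For exponents below $2$, Theorem (4.2) therefore depends on $K$-regularity at points other than the iterates being counted.

**6. Complexity.** We can now identify the exponents.

(6.1) THEOREM. *Let $c,\gamma\in(0,1)$ and $M\geqslant0$. In* (i) *and* (ii), *let $1<q<\infty$, $m=m_1+m_2\geqslant8$, $Y=\ell_q^m$ and $K=\mathbf R_+^{m_1}\times\{0\}_{\mathbf R^{m_2}}$.*

(i) *If $m_1\leqslant1$, then $p(Y,K)=\max\{1+1/q,\ 3/2,\ 2-2/q\}$.*

(ii) *If $m_1\geqslant2$, then $p(Y,K)=2$.*

(iii) *If $Y$ is Euclidean of dimension at least six and $K$ is the second-order cone, then $p(Y,K)=3/2$.*

*In each case, writing $p=p(Y,K)$, there is a $B$ such that every small $\epsilon$ admits a $B$-admissible problem and a run with $N(\epsilon)\gtrsim\epsilon^{-p}$. These problems are $C^\infty$ and have at most three variables, and their derivatives of each order are bounded on $U$ independently of $\epsilon$.*

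*Conversely, for every $B$, all runs on $B$-admissible problems satisfy $\sum_k|\Delta(x_k)|^p\lesssim1$ and $N(\epsilon)\lesssim\epsilon^{-p}$, except possibly in case* (i) *with $q\geqslant4$. In that case both bounds hold with any exponent greater than $p$.*

PROOF. The upper bounds come from Theorem (4.2). In (i), use Theorem (3.2). For $q<4$ condition (6) admits $\theta=\max\{1/q,1/2\}$, and for $q\geqslant4$ it admits every $\theta\in(1-2/q,1)$. In (ii), take $\theta=1$. In (iii), use Theorem (3.3) and $\theta=1/2$.

For the lower bounds, observe that adding components that vanish identically does not alter the algorithm. Examples (5.3) and (5.5)(A) have at most seven equations. They prove (i), with a zero in the place of the inequality when $m_1=1$. Example (5.4) proves (ii). For (iii), map Example (5.3) with $q=2$ isometrically into the orthogonal complement of the axis of $K$. This requires five dimensions. On that subspace $\phi=\|\cdot\|/\sqrt2$, so the iterates are unchanged and $\Delta$ is divided by $\sqrt2$. ∎

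Outside case (i) with $q>4$, the lower bounds rest only on Examples (5.3) and (5.4). Lemma (5.2) then gives more.

(6.2) COROLLARY. *In case* (i) *with $q\leqslant4$, and in cases* (ii) *and* (iii), *the lower bounds of Theorem* (6.1) *hold for the directions of least norm and every choice of steplengths $\lambda_k\in(0,1]$ satisfying* (3). *In each of these cases there is also a single admissible $C^\infty$ problem on which every such run has*

$$N(\epsilon)\gtrsim\epsilon^{-p}/\log^4(1/\epsilon)\qquad\text{for all small }\epsilon.$$

We have not decided whether $N(\epsilon)\lesssim\epsilon^{-p}$ holds at the exponent $p=2-2/q$ itself in case (i) with $q\geqslant4$. The proof of Lemma (4.1) uses the strict inequality $\alpha Q<1$ in its last step, and so does not reach this endpoint.
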